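# AN ELEMENTARY PROOF OF CONSISTENCY FOR STOCHASTIC APPROXIMATION WITH DISTURBANCES AT THE INPUT

Claude

*Autonomous unpublished manuscript*

*A short proof is given of Granichin's theorem on the convergence with probability 1 of projected stochastic approximation with a random test perturbation. The function is assumed to be smooth and to satisfy a strong pseudogradient inequality on a convex compact set, and the gains obey summability conditions. The noise may be biased and dependent, provided that it has bounded second moments and is conditionally uncorrelated with the perturbation. One telescoping sum replaces the martingale convergence theorem; no maximal inequality or stopping time is used. An example shows that unconditional uncorrelatedness is insufficient.*

## 1. INTRODUCTION

In [1] Granichin proposed to locate the minimum point of a function from one noisy measurement per step, by adding a random test perturbation to the point of measurement. His main theorem asserts that the estimators are consistent under the conditions recalled in Section 2. These conditions allow the noise to be biased and dependent.

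The proof in [1] has two parts. A computation shows that the squared error contracts on average, up to a summable term. The passage from this to the convergence of individual trajectories is then delegated to a corollary of Doob's convergence theorem. Such corollaries, best known in the form of the Robbins–Siegmund lemma [2], remain the standard tool (see, for example, [3]).

In [4, Theorems 2.8 and 3.4] Doob's theorem is avoided, and this is the most economical earlier route known to the present author. One first shows that the mean error is small along a subsequence. One then constructs an auxiliary nonnegative supermartingale and applies Ville's maximal inequality to it at the instants of that subsequence.

In the present paper the first part of the proof of [1] is retained, and the whole second part is replaced by a single summation. The squared error is majorized by its running maximum with forgetting. This majorant follows the noiseless recursion except for upward corrections, and the expectations of the corrections are bounded by a telescoping sum. Apart from the elementary rules for conditional expectations, only one probabilistic fact is needed: a series of nonnegative random variables with finite expected sum converges with probability 1.

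Summation by parts against a function of the running maximum goes back to Azéma and Yor [5]. In [6, Section 3] and [7, Lemma 2.2] it is used in discrete time to prove Doob's maximal inequalities, and the device is borrowed from there. What is added here is a forgetting factor equal to the contraction factor of the algorithm, which makes the same sum yield convergence directly. The author has not found this argument in the literature.

## 2. THE BASIC RESULT

An unknown vector $\theta_*\in\mathbb R^n$ is to be estimated from noisy values of a real function $B$. Denote the successive estimators by $\theta_0,\theta_1,\dots$, the $\sigma$-algebra generated by $\theta_0,\dots,\theta_t$ by $\mathcal F_t$, and expectation by $M$. The conditions are as follows.

1. The vector $\theta_*$ lies in a convex compact set $\Theta$, and $B$ is twice continuously differentiable on $\Theta_\rho=\{\theta':\operatorname{dist}(\theta',\Theta)<\rho\}$ for some $\rho>0$.

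2. There is $L>0$ such that
$$
(\theta-\theta_*)^T\nabla B(\theta)\ge L\|\theta-\theta_*\|^2,\qquad \theta\in\Theta. \tag{1}
$$

3. The noise $\xi_t$ satisfies $\sup_t M\xi_t^2<\infty$.

4. The test vectors $w_t\in\mathbb R^n$ satisfy $\|w_t\|<C_w$ and, for some $\sigma_w>0$,
$$
M\{w_t\mid\mathcal F_{t-1}\}=0,\qquad M\{w_tw_t^T\mid\mathcal F_{t-1}\}=\sigma_wI, \tag{2}
$$
$$
M\{w_t\xi_t\mid\mathcal F_{t-1}\}=0. \tag{3}
$$

Starting from any $\theta_0\in\Theta$, the estimators are computed by the algorithm
$$
Y_t=B(\theta_{t-1}+\delta_tw_t)+\xi_t,\qquad \theta_t=P_\Theta(\theta_{t-1}-\gamma_tw_tY_t). \tag{4}
$$
Here $P_\Theta$ is the Euclidean projection onto $\Theta$, and the positive numbers $\gamma_t,\delta_t$ satisfy
$$
\delta_tC_w\le\rho,\qquad \delta_t\to0,\qquad \sum_{t=1}^\infty\gamma_t\delta_t=\infty,\qquad \sum_{t=1}^\infty\gamma_t(\gamma_t+\delta_t^2)<\infty. \tag{5}
$$
For example, one may take $\gamma_t=t^{-3/4}$ and $\delta_t=\rho C_w^{-1}t^{-1/4}$.

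**THEOREM 1.** *Under conditions 1–4 and (5), the estimators (4) converge to $\theta_*$ with probability 1.*

This is Theorem 1 of [1]. The proof is given in the Appendix. Two points about the formulation should be noted.

First, the displays giving the algorithm and the gains are corrupted in the available copy of [1]. Formulas (4) and (5) are restored from the surrounding text and from the proof given there.

Second, the moment identities are written in [1] without conditioning, but its proof uses them conditionally on the past estimators, that is, in the form (2), (3). This is how they must be understood: Section 3 shows that the statement with unconditional identities is false.

Relations (2) and (3) hold whenever $w_t$ is centered, has covariance $\sigma_wI$, and is independent of the collection $(\theta_0,w_1,\dots,w_{t-1},\xi_1,\dots,\xi_t)$. Thus the noise may be any bounded deterministic sequence, and it may also depend on earlier estimators. The requirement $\delta_t\to0$ serves only to keep the measurement points away from the boundary of $\Theta_\rho$. It can be omitted if $B$ and its second derivatives are bounded on $\Theta_\rho$.

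## 3. EXAMPLE

We show that (3) cannot be replaced by the condition $Mw_t\xi_k=0$, even if the latter is imposed for all $t$ and $k$.

Take $n=1$, $\Theta=[-1,1]$, $B(\theta)=\theta^2/2$, $\theta_*=0$, $\rho=C_w=2$, a nonrandom $\theta_0$, and any gains satisfying (5). Then $\delta_t\le1$, and hence $\sum\gamma_t=\infty$. Let $Z,w_1,w_2,\dots$ be independent and take the values $\pm1$ with equal probabilities. Put
$$
\xi_t=3Zw_t .
$$
Conditions 1–3 and (2) hold, and $Mw_t\xi_k=3\,MZ\cdot M(w_tw_k)=0$ for all $t,k$.

At every measurement point $0\le B\le2$, so $Zw_tY_t\ge3-2=1$. By (4),
$$
-Z\theta_t\ge\min\{1,\,-Z\theta_{t-1}+\gamma_t\}.
$$
Consequently $\theta_t=-Z\ne\theta_*$ for all large $t$, on every trajectory.

## APPENDIX

**Proof of Theorem 1.** Put
$$
\Delta_t=\theta_t-\theta_*,\qquad v_t=\|\Delta_t\|^2,\qquad q_t=\exp(-2\sigma_wL\gamma_t\delta_t)\in(0,1),
$$
and choose $D>0$ such that $\|\theta-\theta_*\|^2\le D$ on $\Theta$. Fix $t_0$ such that $\delta_tC_w\le\rho/2$ for all $t>t_0$, and consider only these $t$. The letter $C$ denotes nonrandom constants independent of $t$.

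*1. One step of the algorithm.* The function $B$ and its second derivatives are bounded on the closed $\rho/2$-neighborhood of $\Theta$. Therefore $MY_t^2\le C$ and
$$
Y_t=B(\theta_{t-1})+\delta_tw_t^T\nabla B(\theta_{t-1})+\xi_t+e_t,\qquad |e_t|\le C\delta_t^2 .
$$
Multiply by $\Delta_{t-1}^Tw_t$ and use (1)–(3):
$$
M\{\Delta_{t-1}^Tw_tY_t\mid\mathcal F_{t-1}\}\ge\sigma_wL\delta_tv_{t-1}-C\delta_t^2 .
$$
Projection onto $\Theta$ does not increase the distance to $\theta_*$, so
$$
v_t\le v_{t-1}-2\gamma_t\Delta_{t-1}^Tw_tY_t+\gamma_t^2C_w^2Y_t^2 .
$$
Since $1-x\le e^{-x}$, the last two inequalities give, for every $\mathcal F_{t-1}$-measurable weight $h$ with $0\le h\le2D$,
$$
M(hv_t)\le q_tM(hv_{t-1})+\beta_t,\qquad \beta_t=C\gamma_t(\gamma_t+\delta_t^2). \tag{A.1}
$$

*2. The running maximum with forgetting.* Starting from $r_{t_0}=D$, define
$$
s_t=q_tr_{t-1},\qquad r_t=\max\{s_t,v_t\},\qquad p_t=(r_t-s_t)v_t\ge0 .
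$$
Then $v_t\le r_t\le D$, and $s_t$ is $\mathcal F_{t-1}$-measurable. Either $r_t=s_t$ or $r_t=v_t>s_t$. In both cases $r_t^2-s_t^2\le2p_t$, that is,
$$
r_t^2\le q_t^2r_{t-1}^2+2p_t . \tag{A.2}
$$

Put $u_t=M[(2D-r_t)v_t]\ge0$ for $t\ge t_0$. Applying (A.1) with $h=2D-s_t$, we obtain
$$
\begin{aligned}
Mp_t+u_t&=M[(2D-s_t)v_t]\\
&\le M[q_t(2D-q_tr_{t-1})v_{t-1}]+\beta_t\\
&\le u_{t-1}+\beta_t .
\end{aligned} \tag{A.3}
$$
The last inequality holds because $q\mapsto q(2D-qr)$ is nondecreasing on $[0,1]$ when $0\le r\le D$. Summing (A.3) and using (5), we find
$$
M\sum_{t>t_0}p_t\le u_{t_0}+\sum_{t>t_0}\beta_t<\infty .
$$
Hence $\sum p_t<\infty$ with probability 1.

*3. Convergence.* Fix a trajectory on which this series converges. Iterating (A.2) gives, for $t>m\ge t_0$,
$$
v_t^2\le r_t^2\le D^2(q_{m+1}\cdots q_t)^2+2\sum_{j>m}p_j .
$$
As $t\to\infty$ the product tends to zero, because $\sum\gamma_t\delta_t=\infty$. As $m\to\infty$ the remaining sum tends to zero. Thus $v_t\to0$, and Theorem 1 is proved. ∎

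## LITERATURE CITED

1. O. N. Granichin, "Procedure of stochastic approximation with disturbances at the input," *Autom. Remote Control*, **53**, No. 2, 232–237 (1992).
2. H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in: *Optimizing Methods in Statistics*, Academic Press, New York (1971), pp. 233–257.
3. P. L. Combettes and J. I. Madariaga, "Almost supermartingale extensions of Olivier's theorem," arXiv:2607.02489 (2026).
4. M. Neri, N. Pischke, and T. Powell, "An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation," arXiv:2504.12922 (2025; version of May 2026).
5. J. Azéma and M. Yor, "Une solution simple au problème de Skorokhod," in: *Séminaire de Probabilités XIII*, Lecture Notes in Math., Vol. 721, Springer, Berlin (1979), pp. 90–115.
6. J. Obłój and M. Yor, "On local martingale and its supremum: harmonic functions and beyond," in: *From Stochastic Calculus to Mathematical Finance*, Springer, Berlin (2006), pp. 517–533.
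7. B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme, "A trajectorial interpretation of Doob's martingale inequalities," *Ann. Appl. Probab.*, **23**, No. 4, 1494–1505 (2013).
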